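# Mechanism Design for Arbitrary Cost Functions via Random Exclusion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Profit Maximization, Prior-Free Auctions, Cost Functions, Public Goods, Multicast Pricing.

## Abstract

Balcan, Blum, Hartline and Mansour showed that, with unlimited supply, an incentive-compatible mechanism can nearly match the best pricing function in any class of low complexity. They asked for which cost functions profit maximization remains possible when the seller's cost depends on the set of bidders served. We answer this question for single-parameter bidders, with no assumption on the cost function. In large markets, every class of $e^d$ pricing functions can be matched with vanishing loss per bidder if and only if the seller can cheaply turn away most of a random set of $Cd$ customers, for every constant $C$. When the loss does not vanish, we determine its limiting value. One mechanism attains this value for all cost functions: it optimizes a randomly perturbed pricing objective and charges threshold prices. For monotone costs it gives the same order of loss as unlimited supply. In particular, it gives a polynomial-time, nearly optimal mechanism for multicast pricing at any profit margin.

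## 1 Introduction

A seller who does not know her market must learn prices from the bidders who will pay them. Balcan, Blum, Hartline and Mansour [2] showed how to do this with unlimited supply. They split the bidders at random and apply the best pricing function for each half to the other half. If values are at most $h$, this earns a $1-\epsilon$ fraction of the best profit in a class $\mathcal G$ once that profit exceeds about $h\epsilon^{-2}\ln|\mathcal G|$.

Most sellers also face a cost $c(W)$ that depends on the set $W$ of bidders served. Limited supply, network construction, market clearing and public goods all have this form. The two halves of the market then interact, and neither need resemble the whole. The concluding section of [2] asks for which cost functions the problem can still be solved.

Our main contribution is an answer in terms of one quantity. Suppose the seller serves at most $n$ customers, each paying $h$. Each is flagged independently with probability $r$, and the seller is fined $h/r$ for every flagged customer she keeps. She may drop any customers she likes. Let $\mathrm{Ex}(n,r)$ be her worst-case expected loss. This definition involves no incentives and no pricing class.

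Let $\mathrm{Loss}(n,d)$ be the least additive loss that incentive-compatible mechanisms can guarantee against classes with $\ln|\mathcal G|\le d$. We prove that for every cost function and every integer $k$ with $3\ln(1/\epsilon)\le k\le\epsilon n$,

$$\mathrm{Loss}(n,\epsilon^2k)-2\epsilon hn\;\le\;\mathrm{Ex}(n,k/n)\;\le\;\mathrm{Loss}\big(n,2k\ln(6/\epsilon)\big)+4\epsilon hn .$$

This is Theorem 3. A further argument (Theorem 5) shows that if $d\to\infty$ and $d=o(n)$, then

$$\mathrm{Loss}(n,d)=o(n)\quad\Longleftrightarrow\quad \mathrm{Ex}(n,Cd/n)=o(n)\ \text{ for every constant } C .$$

Thus the number of bits that a seller can learn from her customers is governed by the number of random customers she can afford to refuse. The consequences include the following.

**Monotone costs and multicast pricing.** Suppose that serving fewer bidders never costs more. If some pricing in $\mathcal G$ has revenue $R$ and cost $C$, we earn at least $(1-\epsilon)R-C-\frac h\epsilon\ln|\mathcal G|$. For multicast pricing, the 4-approximation of Fiat et al. [9] requires $R\ge4C$, and the near-optimal guarantee of [2] requires $R\ge C/\epsilon$. We need neither condition, and our loss has the optimal order.

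**Two-sided markets and public goods.** Here dropping one bidder may force the seller to drop others. For double auctions the loss is still $O(h\sqrt{nd})$. If service reaches whole districts of $s$ bidders, the loss is $o(n)$ exactly when $sd=o(n)$.

**Combinatorial auctions.** For monotone costs, a variant of the mechanism handles arbitrary valuations over bundles and competes with envy-free pricing.

The reduction is as follows. We flag a few bidders at random and optimize over pricing functions and served sets together. There is a fine for serving anyone who is flagged or has bid below her price, and each pricing function receives a random bonus. Raising a bid helps only the solutions that serve that bidder, so the mechanism is exactly incentive-compatible. The work lies in showing that threshold payments come close to the chosen prices.

**The form of the solutions:** Incentive compatibility holds for almost every outcome of the coins, while the profit guarantees are in expectation. Unlike [2], we require an exact optimization algorithm. The characterization concerns a cost function together with all sets of bidders who might show up. The upper bounds hold for each such set, and the lower bounds exhibit a hard one.

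**Related work:** Prior-free mechanisms are known for particular costs, including multicast trees [9] and double auctions [7]. Constant-factor approximations are known for downward-closed environments in which bidders are randomly permuted [6, 11, 12]. Those results use a different benchmark and need no bound $h$. Sampling has been extended to large limited supplies [3], and to limited-supply combinatorial auctions with guarantees that depend on how well subsets represent the market [4]. We know of no earlier characterization for general costs.

Rob [19] and Mailath and Postlewaite [15] showed that large populations cannot be made to pay for a public good, and Norman [18] studied how exclusion helps. Our basic lower bound adapts this reasoning, using Myerson's payment analysis [17]. Our upper bound shows that there is no other obstruction.

Perturbing an optimizer is a standard learning technique [14], used for digital goods by Blum and Hartline [5]. Our noise produces the exponential weights of McSherry and Talwar [16], whose pricing mechanisms are approximately truthful. Huang and Kannan [13] obtain exact truthfulness for welfare. Our flags resemble the bid resampling of Babaioff, Kleinberg and Slivkins [1]. Section 6 also uses consensus and cross-checking [10, 11], in a form resembling propose-test-release [8], and the discount idea that [2] credits to Nisan.

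**Structure of this paper:** Section 2 gives the model and Section 3 the reduction. Section 4 proves the lower bounds and the characterization. Sections 5 and 6 treat multicast pricing and combinatorial auctions, and Section 7 lists what remains open.

## 2 Definitions

Fix a set $U$ of potential bidders. A *cost function* assigns to each finite $W\subseteq U$ a value $c(W)\in\mathbb R\cup\{\infty\}$, with $c(\emptyset)=0$. We call $W$ *feasible* if its cost is finite. A *market* is a publicly known finite set $S\subseteq U$, and only its members can be served. Bidder $i$ has a private value $v_i\in[0,h]$ for service. We write $T+i$ for $T\cup\{i\}$. In asymptotic statements $h$ is fixed, and $U$ and $c$ may vary with $n$.

**Definition 1** *A pricing function is a vector $g\in[0,h]^S$, and a comparison class $\mathcal G$ is a finite nonempty set of them. With $g(W)=\sum_{i\in W}g_i$ and $A_g=\{i:v_i\ge g_i\}$, let*

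$$\mathrm{OPT}_{\mathcal G}=\max_{g\in\mathcal G}\ \max_{W\subseteq A_g}\ [\,g(W)-c(W)\,].$$

So the benchmark may choose whom to serve among those who accept its prices. Classes defined on public attributes are covered by discretizing prices and restricting to $S$, as in [2].

As in [2], an *incentive-compatible* mechanism makes each bidder an offer that does not depend on her own bid. She is served at that price if her bid is at least the offer. Profit is total payment minus the cost of the served set. Our lower bounds hold more generally for mechanisms that are truthful and individually rational only in expectation over their coins.

**Definition 2** *Let*

$$\mathrm{Loss}(n,d)=\sup_{|S|\le n,\ \ln|\mathcal G|\le d}\ \ \inf_{M}\ \sup_{v}\ \big(\mathrm{OPT}_{\mathcal G}-\mathbf E[\text{profit of }M]\big),$$

*where $M$ ranges over incentive-compatible mechanisms.*

The empty market shows that $\mathrm{Loss}\ge0$. An *$r$-random* subset of a set contains each element independently with probability $r$.

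**Definition 3** *For feasible $W$ and $W'\subseteq W$, let $D_W(W')=h|W\setminus W'|+c(W')-c(W)$. For $r\in(0,1]$ and an $r$-random $T\subseteq W$, the exclusion loss of $W$ is*

$$\mathrm{ex}(W,r)=\mathbf E\min_{W'\subseteq W}\Big[D_W(W')+\frac hr\,|W'\cap T|\Big].$$

*Let $\mathrm{Ex}(n,r)$ be its supremum over feasible $W$ with $|W|\le n$.*

Taking $W=\emptyset$ shows that $\mathrm{Ex}(n,r)\ge0$, and taking $W'=W$ shows that $\mathrm{Ex}(n,r)\le hn$. Call a feasible $W$ *saturated* if $D_W(W')\ge0$ for all $W'\subseteq W$.

**Lemma 1** *(a) $\mathrm{ex}(W,r)$ is nondecreasing in $r$. (b) The supremum defining $\mathrm{Ex}$ may be restricted to saturated sets. (c) Replacing the fine $h/r$ by $2h/r$ at most doubles this supremum.*

**Proof:** For $r<r'$, obtain $T$ from an $r'$-random set $T'$ by keeping each element with probability $r/r'$. Use the set $W'$ that is optimal for $T'$. Conditionally on $T'$, the expected fine is unchanged, which proves (a).

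Let $W^*\subseteq W$ minimize $D_W$, so that $D_W(W^*)\le0$. For $W'\subseteq W^*$ we have $D_W(W')=D_W(W^*)+D_{W^*}(W')$. Hence $W^*$ is saturated and $D_W(W')\le D_{W^*}(W')$. So, whatever the fine, passing from $W$ to $W^*$ does not decrease the expected minimum. This proves (b). For a saturated set both terms in the minimum are nonnegative, which gives (c). ■

### 2.1 Examples

**Monotone costs.** Suppose $c(W')\le c(W)$ whenever $W'\subseteq W$. This includes multicast trees and all downward-closed feasibility constraints. Taking $W'=W\setminus T$ gives $\mathrm{Ex}(n,r)\le rhn$.

**Double auctions.** Represent a supplier with production cost $a\in[0,h]$ as a bidder with value $h-a$ who adds $h$ to $c$. Feasible sets contain equally many buyers and suppliers. After dropping $T$, dropping at most $|T|$ others restores balance. Thus $\mathrm{Ex}(n,r)\le2rhn$.

**Relay networks.** Bidders form a forest with at most $\kappa$ levels. Service is free, but a bidder can be served only if her parent is. Dropping the flagged bidders and their descendants gives $\mathrm{Ex}(n,r)\le\kappa rhn$.

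**Local public goods.** Bidders are divided into districts, each served entirely or not at all, at no cost. A district of size $s$ contributes $h\,\mathbf E\min\{s,\mathrm{Bin}(s,r)/r\}$ to the exclusion loss. This equals $hs(1-(1-r)^s)$ when $rs\le1$. By Lemma 1(a), it is $\Theta(hs\min\{1,rs\})$ in general. It is $(1-o(1))hs$ as $rs\to\infty$.

## 3 Generic Reductions

We call our mechanism POPF (Perturbed Optimal Pricing Function). Its parameters are a flag rate $q\in(0,1]$, a fine $\Lambda>0$ and a noise scale $\tau>0$. Given bids $b_i$, it proceeds as follows.

1. Flag a $q$-random set $T\subseteq S$. Draw an independent standard Gumbel variable $Z_g$ for each $g\in\mathcal G$ (see Appendix A).
2. For each $g$, let $B_g=T\cup\{i:b_i<g_i\}$ and
$$\Phi_g=\max_{W\subseteq S}\big[g(W)-c(W)-\Lambda|W\cap B_g|\big].$$
Let $W_g$ be a maximizer, chosen as a function of $g$ and $B_g$ only.
3. Choose the $g$ maximizing $\Phi_g+\tau Z_g$ and serve $W_g$. Charge each served bidder the least bid with which she would have been served, with the coins and other bids held fixed.

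The served set is feasible because $\Phi_g\ge0$. The scores $\Phi_g$ take finitely many values, so almost surely Step 3 has no tie at any bid profile.

**Lemma 2** *POPF is incentive-compatible.*

**Proof:** Fix the coins and the other bids. Suppose that $i$ is served and $g$ is chosen. Let her raise her bid, and let $g'$ be the new choice. The objective in Step 2 weakly increases on sets containing $i$ and is unchanged on the rest.

If $\Phi_{g'}$ has strictly increased, all its maximizers contain $i$, so she is served. Otherwise $g'=g$, since no score has decreased. In that case $B_g$ is unchanged, because removing $i\in W_g$ from $B_g$ would have increased $\Phi_g$. Again she is served.

Her bid matters only through the comparisons $b_i\ge g_i$. Her winning bids therefore form an interval $[p,h]$ or the empty set, and her offer is $p$ or $\infty$ accordingly. ■

### 3.1 The Basic Analysis

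Fix truthful bids in a market of at most $n$ bidders. Write $\Phi_g(T)$ and $W_g(T)$ to show the dependence on the flagged set. Define

$$\Psi(T)=\tau\ln\sum_g e^{\Phi_g(T)/\tau},\qquad \pi_g(T)=e^{(\Phi_g(T)-\Psi(T))/\tau}.$$

Given $T$, the function $g$ is chosen with probability $\pi_g(T)$. Holding $\Lambda$ and $\tau$ fixed, for a $q$-random $T$ let

$$\psi(q)=\mathbf E\,\Psi(T),\qquad I(q)=\mathbf E\sum_{i\notin T}\big[\Psi(T)-\Psi(T+i)\big].$$

Adding a flag lowers each $\Phi_g$, and hence $\Psi$, by an amount in $[0,\Lambda]$.

An unflagged bidder who accepts her price can pay less than it for two reasons. A lower bid might change the chosen function, or the same function might serve her anyway. The next lemma shows that the fines account for the second effect completely.

**Lemma 3** *If $\Lambda\ge h/q$, the expected profit of POPF is at least*

$$\psi(q)-\tau\ln|\mathcal G|-\frac h\tau I(q).$$

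**Proof:** Let $x_i(T)$ be the probability over $Z$ that $i$ is served when the flagged set is $T$. Fix $T$ and $i\notin T$. Let $F_g$ be the event that

$$\Phi_g(T+i)+\tau Z_g>\Phi_{g'}(T)+\tau Z_{g'}\quad\text{for all }g'\ne g .$$

On $F_g$, the function $g$ is chosen whether the flagged set is $T$ or $T+i$. In particular, these events are disjoint. By Fact 1,

$$\Pr[F_g]\ge\pi'_g:=e^{(\Phi_g(T+i)-\Psi(T))/\tau}.$$

Moreover $\pi'_g\le\pi_g(T)$, and

$$\sum_g\big(\pi_g(T)-\pi'_g\big)=1-e^{-(\Psi(T)-\Psi(T+i))/\tau}\le\frac{\Psi(T)-\Psi(T+i)}\tau .\tag{1}$$

Suppose that $i\in W_g(T)\setminus B_g$ and $F_g$ occurs. A bid below $g_i$ has the same effect on $B_g$ as flagging $i$, and it raises no other score. After any such bid, $g$ is still chosen and $W_g(T+i)$ is served. So either $i$ pays at least $g_i$, or she would be served if flagged.

Payments are nonnegative, so her expected payment given $T$ is at least

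$$\sum_{g:\ i\in W_g(T)\setminus B_g}\pi'_g\,g_i\;-\;h\,x_i(T+i).$$

By (1), replacing $\pi'_g$ with $\pi_g(T)$ changes this by at most $\frac h\tau[\Psi(T)-\Psi(T+i)]$. Also, by the definition of $\Phi_g$,

$$g\big(W_g(T)\setminus B_g\big)-c\big(W_g(T)\big)\ge\Phi_g(T)+(\Lambda-h)\,|W_g(T)\cap T| .$$

Summing over $i\notin T$ and subtracting the cost, the expected profit given $T$ is at least

$$\sum_g\pi_g(T)\Phi_g(T)-\frac h\tau\sum_{i\notin T}\big[\Psi(T)-\Psi(T+i)\big]+(\Lambda-h)\sum_{i\in T}x_i(T)-h\sum_{i\notin T}x_i(T+i).$$

The first sum is at least $\Psi(T)-\tau\ln|\mathcal G|$ by Fact 1. Now average over $T$. Since $\Lambda-h\ge h(1-q)/q$, Fact 2 shows that the last two terms together have nonnegative expectation. ■

We next relate $\psi$ to the exclusion loss.

**Lemma 4** *We have $\psi(0)\ge\mathrm{OPT}_{\mathcal G}$. If $\Lambda=ah/r$ with $a\in\{1,2\}$, then $\psi(r)\ge\psi(0)-a\,\mathrm{Ex}(n,r)$.*

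**Proof:** Without flags, subsets of $A_g$ incur no fine. Hence $\Psi(\emptyset)\ge\max_g\Phi_g(\emptyset)\ge\mathrm{OPT}_{\mathcal G}$.

Let $W=W_g(\emptyset)$. Since prices are at most $h$, every $W'\subseteq W$ satisfies

$$\Phi_g(T)\ge\Phi_g(\emptyset)-D_W(W')-\Lambda|W'\cap T| .$$

Optimize over $W'$ and average, using Lemma 1(c) if $a=2$. This gives $\mathbf E\,\Phi_g(T)\ge\Phi_g(\emptyset)-a\,\mathrm{Ex}(n,r)$ for every $g$. As $\Psi$ is convex and increasing in the scores, Jensen's inequality completes the proof. ■

**Theorem 1** *Let $c$ be any cost function, $r\in(0,1]$, $d>0$ and $\ln|\mathcal G|\le d$. With $q=r$, $\Lambda=h/r$ and $\tau=h\sqrt{n/(rd)}$, the expected profit of POPF is at least*

$$\mathrm{OPT}_{\mathcal G}-\mathrm{Ex}(n,r)-2h\sqrt{nd/r}.$$

**Proof:** Apply Lemmas 3 and 4 with $I(r)\le n\Lambda$. Both $\tau d$ and $hn\Lambda/\tau$ equal $h\sqrt{nd/r}$. ■

### 3.2 Improving the Bounds

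When exclusion is cheap, the estimate $I\le n\Lambda$ is wasteful. Choosing the flag rate at random lets us bound $I$ by the exclusion loss itself.

**Theorem 2** *In the setting of Theorem 1, let $X>0$ be an upper bound on $\mathrm{Ex}(n,r)$. Run POPF with $q$ uniform in $[r/2,r]$, $\Lambda=2h/r$ and $\tau=2\sqrt{hX/(rd)}$. Its expected profit is at least*

$$\mathrm{OPT}_{\mathcal G}-2X-4\sqrt{hdX/r}.$$

**Proof:** Lemma 3 applies to every $q$ in the interval. Since $\psi$ is nonincreasing, Lemma 4 gives $\psi(q)\ge\mathrm{OPT}_{\mathcal G}-2X$. By Fact 2, $I(q)=-(1-q)\psi'(q)\le-\psi'(q)$. Therefore

$$\mathbf E_q\,I(q)\le\frac2r\big(\psi(r/2)-\psi(r)\big)\le\frac2r\big(\psi(0)-\psi(r)\big)\le\frac{4X}r .$$

The loss is at most $2X+\tau d+4hX/(r\tau)$, as claimed. ■

Letting $r\to0$ covers the first three examples of Section 2.1.

**Corollary 1** *If $\mathrm{Ex}(n,r)\le\kappa rhn$ for all $r$, then $\mathrm{Loss}(n,d)\le4h\sqrt{\kappa nd}$.*

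## 4 Lower Bounds and the Characterization

We now show that no mechanism avoids the exclusion loss. In the lemmas and proofs of this section we rescale values and costs so that $h=1$.

### 4.1 The Basic Lower Bound

Fix $\epsilon\in(0,1)$, an integer $j\ge1$, and a saturated set $W$ of size $w\le n$. The market is $W$ itself. Write $D=D_W$ and $P=w-c(W)$, so that $|W'|-c(W')=P-D(W')$.

Divide $W$ into $J=\lceil2j/\epsilon\rceil$ blocks, possibly empty, each of size at most $w/J+1$. For each choice of $2j$ blocks, put into $\mathcal G$ the function with price $0$ on those blocks and $1$ elsewhere. Such a function has at most $\epsilon n+2j$ zeros. Also include the all-zero function. Then

$$|\mathcal G|\le\binom J{2j}+1\le(2e/\epsilon)^{2j}+1\le(6/\epsilon)^{2j}.$$

For $T\subseteq W$, let $v^T$ give value $0$ to the members of $T$ and value $1$ to the others. Define

$$f(T)=\min\Big\{w,\ \min\{D(W'):W'\subseteq W,\ |W'\cap T|\le2j\}\Big\}.$$

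This function is nondecreasing, takes values in $[0,w]$, and vanishes when $|T|\le2j$.

Take any $L>\mathrm{Loss}(n,2j\ln(6/\epsilon))$ and a mechanism that loses at most $L$ against $\mathcal G$ on every profile. Let $X_T$ be the random set it serves on $v^T$. Put $x_i(T)=\Pr[i\in X_T]$ and $\lambda=L+\epsilon n+2j$.

**Lemma 5** *For every $T\subseteq W$,*

$$\mathbf E\,D(X_T)+\sum_{i\in T}x_i(T)+\sum_{i\notin T}x_i(T+i)\le f(T)+\lambda .\tag{2}$$

*Consequently $\mathrm{ex}(W,r)\le\mathbf E f(T)+\lambda$ for an $r$-random $T$.*

**Proof:** If $|W'\cap T|\le2j$, some choice of $2j$ blocks covers $W'\cap T$. Everyone in $W'$ accepts the corresponding prices, which earn at least $P-D(W')-\epsilon n-2j$ on $W'$. The all-zero function earns at least $P-w$. Thus on $v^T$,

$$\mathrm{OPT}_{\mathcal G}\ge P-f(T)-\epsilon n-2j .$$

By individual rationality, a bidder who reports $0$ has expected payment at most $0$. A bidder $i\notin T$ can therefore obtain utility at least $x_i(T+i)$ by reporting $0$. By truthfulness, she pays at most $x_i(T)-x_i(T+i)$ in expectation. The expected profit is then at most

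$$\mathbf E\big[|X_T|-c(X_T)\big]-\sum_{i\in T}x_i(T)-\sum_{i\notin T}x_i(T+i).$$

Comparing the two bounds gives (2). By Fact 2, the average of the left side of (2) over an $r$-random $T$ is $\mathbf E[D(X_T)+|X_T\cap T|/r]$. This is at least $\mathrm{ex}(W,r)$. ■

**Theorem 3** *For every cost function, every $\epsilon\in(0,1)$ and every integer $k$ with $3\ln(1/\epsilon)\le k\le\epsilon n$,*

$$\mathrm{Loss}(n,\epsilon^2k)-2\epsilon hn\;\le\;\mathrm{Ex}(n,k/n)\;\le\;\mathrm{Loss}\big(n,2k\ln(6/\epsilon)\big)+4\epsilon hn .$$

**Proof:** The first inequality is Theorem 1 with $r=k/n$. For the second, apply Lemma 5 with $j=k$ and $r=k/n$. The Chernoff bound gives $\Pr[|T|>2k]\le e^{-k/3}\le\epsilon$, so $\mathbf Ef(T)\le\epsilon n$. Hence $\mathrm{ex}(W,k/n)\le L+4\epsilon n$. Take the supremum over saturated $W$ and the infimum over $L$. ■

Letting $n\to\infty$, then $k\to\infty$, and then $\epsilon\to0$ determines the loss per bidder. The outer limits below exist by monotonicity.

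**Corollary 2** *For every cost function,*

$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\frac{\mathrm{Loss}(n,d)}n=\lim_{k\to\infty}\ \limsup_{n\to\infty}\frac{\mathrm{Ex}(n,k/n)}n .$$

For example, if an $\alpha$ fraction of the bidders share one public good and the others can be served individually, the limit is $\alpha h$.

### 4.2 Excluding More Bidders

Theorem 3 leaves a gap. Competing with classes of complexity $d$ forces the seller to be able to exclude somewhat fewer than $d$ bidders, whereas POPF needs to exclude many more than $d$. We close the gap by iteration.

If a mechanism serves few members of $T$, its outcome shows that the benchmark remains high when $j$ more bidders join $T$. The mechanism must then do well on that larger set too.

**Lemma 6** *In the setting of Section 4.1, a uniformly random $K$-element set $T_K\subseteq W$ satisfies $\mathbf Ef(T_K)\le2(K/j)^2\lambda$, for every $0\le K\le w$.*

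**Proof:** If $K\le2j$, the left side is zero. If $K>2j$ and $K>w/2$, the right side is at least $4K^2/j>w$, since $\lambda\ge2j$. So assume $2j<K\le w/2$.

Order $W$ at random as $i_1,i_2,\dots$, and let $T_t=\{i_1,\dots,i_t\}$. Put $\theta=jw/(2K)\le w$, and call $T$ *good* if $f(T)<\theta$. Subsets of good sets are good. Define

$$\beta_t=\mathbf E\min\{f(T_t),\theta\},\qquad Y_t=\mathbf E\Big[\mathbf 1\{T_t\text{ good}\}\sum_{i\notin T_t}x_i(T_t+i)\Big],\qquad Y_{-1}=0 .$$

Fix $0\le t<K$ and let $X=X_{T_t}$. If $|X\cap T_t|\le j$, then $|X\cap T_{t+j}|\le2j$, and so $f(T_{t+j})\le D(X)$. Because $D\ge0$, in all cases

$$\min\{f(T_{t+j}),\theta\}\le D(X)+\frac\theta j\,|X\cap T_t| .$$

When $T_t$ is good, use this inequality and bound $\mathbf E[D(X)\mid T_t]$ by (2). When it is not, bound the left side by $\theta=\min\{f(T_t),\theta\}$. We obtain

$$\beta_{t+j}\le\beta_t+\lambda-Y_t+\frac\theta j\,\mathbf E\Big[\mathbf 1\{T_t\text{ good}\}\sum_{i\in T_t}x_i(T_t)\Big].$$

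The last expectation is zero for $t=0$. For $t\ge1$, by symmetry it equals

$$t\,\mathbf E\big[\mathbf 1\{T_t\text{ good}\}\,x_{i_t}(T_t)\big]\le t\,\mathbf E\big[\mathbf 1\{T_{t-1}\text{ good}\}\,x_{i_t}(T_{t-1}+i_t)\big]=\frac{t\,Y_{t-1}}{w-t+1}\le\frac{2K}wY_{t-1}.$$

By the choice of $\theta$, it follows that

$$\beta_{t+j}-\beta_t\le\lambda+Y_{t-1}-Y_t .$$

Sum over $t=0,\dots,K-1$. The right side sums to at most $K\lambda$. The left side sums to at least $j\beta_K$, because $\beta_t$ is nondecreasing and vanishes for $t<j$. Finally $f\le(w/\theta)\min\{f,\theta\}$, so $\mathbf Ef(T_K)\le(2K/j)(K\lambda/j)$. ■

**Theorem 4** *For every cost function, $\epsilon\in(0,1)$, integer $j\ge1$ and real $k\in[j,n]$,*

$$\mathrm{Ex}(n,k/n)\le5\,(k/j)^2\,\Big(\mathrm{Loss}\big(n,2j\ln(6/\epsilon)\big)+\epsilon hn+2jh\Big).$$

**Proof:** A $(k/n)$-random $T\subseteq W$ is uniform given its size, and $\mathbf E|T|^2\le k^2+k\le2k^2$. Lemmas 5 and 6 give $\mathrm{ex}(W,k/n)\le(4k^2/j^2+1)\lambda\le5(k/j)^2\lambda$. Take the supremum over saturated $W$ and the infimum over $L$. ■

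We can now prove the characterization.

**Theorem 5** *Let $d_n\to\infty$ with $d_n=o(n)$. For any cost function, the following are equivalent.*

1. *$\mathrm{Loss}(n,d_n)=o(n)$.*
2. *$\mathrm{Ex}(n,Cd_n/n)=o(n)$ for every constant $C\ge1$.*
3. *With suitable parameters, POPF loses $o(n)$ uniformly over markets of at most $n$ bidders, classes with $\ln|\mathcal G|\le d_n$, and value profiles.*

**Proof:** Statement 3 implies statement 1 by definition. If statement 2 holds, it also holds for some sufficiently slowly growing $C_n\to\infty$. Theorem 1 with $r=C_nd_n/n$ bounds the loss by $o(n)+2hn/\sqrt{C_n}$, which gives statement 3.

Assume statement 1, and fix $C$ and $\epsilon$. Apply Theorem 4 with $k=Cd_n$ and $j=\lfloor d_n/(2\ln(6/\epsilon))\rfloor$. This gives

$$\limsup_{n\to\infty}\frac{\mathrm{Ex}(n,Cd_n/n)}{hn}\le20\,C^2\,\epsilon\ln^2(6/\epsilon).$$

Letting $\epsilon\to0$ proves statement 2. ■

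## 5 Monotone Costs and Multicast Pricing

For monotone costs no flags are needed, and the loss can be measured against revenue instead of $hn$. The noise can also be made to decompose, which matters for running time.

Suppose the bidders are divided into $m$ groups and $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$, where $\mathcal G_u$ prices group $u$. The case $m=1$ is an arbitrary class. For $\epsilon\in(0,1)$, modify POPF as follows.

1. Draw independent standard Gumbel variables $Z_{u,\gamma}$ for all $u$ and $\gamma\in\mathcal G_u$. For $g=(\gamma_1,\dots,\gamma_m)$, let $Z_g=\sum_uZ_{u,\gamma_u}$.
2. Flag nobody, set $\tau=h/\epsilon$, and use the scores
$$\Phi_g=\max_{W\subseteq S\setminus B_g}\big[(1-\epsilon)g(W)-c(W)\big].$$

The proof of Lemma 2 shows that this mechanism is incentive-compatible.

**Theorem 6** *If $c$ is monotone, the expected profit of this mechanism is at least*

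$$\max_{g\in\mathcal G}\max_{W\subseteq A_g}\big[(1-\epsilon)g(W)-c(W)\big]-\frac h\epsilon\ln|\mathcal G| .$$

**Proof:** Fix a bidder $i$ in group $u$, and condition on the noise of the other groups. For $\gamma\in\mathcal G_u$, let $g^\gamma$ have the best perturbed score among functions with component $\gamma$. Let $\pi_\gamma$ be the probability that it is chosen. By Fact 1, with probability at least $e^{-\epsilon}\pi_\gamma$ it beats all functions with a different $u$-component by more than $h$.

Suppose this happens and $i$ is served. If she bids below $\gamma_i$, no score increases. The score of $g^\gamma$ falls by at most $h$, since dropping her does not raise the cost. The chosen function therefore still has component $\gamma$, and she is not served. So she pays at least $\gamma_i$.

Let $\hat g$ be the chosen function. Summing over bidders, the expected revenue is at least $(1-\epsilon)\mathbf E[\hat g(W_{\hat g})]$, so the expected profit is at least $\mathbf E\,\Phi_{\hat g}$. For any fixed $g$,

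$$\Phi_{\hat g}\ge\Phi_g-\tau\big(\max_{g'}Z_{g'}-Z_g\big).$$

By Fact 1, the quantity in parentheses has mean $\sum_u\ln|\mathcal G_u|=\ln|\mathcal G|$. ■

In multicast pricing, bidders sit at the $m$ nodes of a rooted tree with nonnegative edge costs. The cost of $W$ is that of the edges joining it to the root, and a solution sets one price per node.

**Corollary 3** *For multicast pricing with values in $[1,h]$, there is an incentive-compatible mechanism using $\mathrm{poly}(n,m,1/\epsilon,\log h)$ arithmetic operations with the following guarantee. If some solution has revenue $R$ and cost $C$, its expected profit is at least*

$$(1-2\epsilon)R-C-\frac{hm}\epsilon\ln\big(1+\log_{1+\epsilon}h\big).$$

**Proof:** Let each $\mathcal G_u$ consist of the powers of $1+\epsilon$ in $[1,h]$. Rounding prices to this set loses at most a factor $1+\epsilon$ of revenue, so Theorem 6 gives the bound.

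A node connected to the root contributes $\max_p[(1-\epsilon)p\,n_u(p)+\tau Z_{u,p}]$ to the objective, where $n_u(p)$ counts its bids of at least $p$. A disconnected node contributes $\max_p\tau Z_{u,p}$. A bottom-up dynamic program decides which edges to buy and so finds $\hat g$. A second pass, without noise and with fixed tie-breaking, finds $W_{\hat g}$. Payments are found by trying each candidate price as the bid. ■

With the best choice of $\epsilon$, Theorem 6 loses at most $2\sqrt{hR\ln|\mathcal G|}$ against a solution of revenue $R>h\ln|\mathcal G|$. This order is optimal. When the optimal profit is itself of this order, even a constant fraction of it can be out of reach.

**Theorem 7** *Let $m\ge64$ divide $n$, and put $a=\sqrt{nm}/8$. There are a multicast instance, a class of size $2^m$, and a distribution on $\{1,2\}^n$ such that $\mathbf E\,\mathrm{OPT}_{\mathcal G}\ge a$, while every incentive-compatible mechanism has expected profit at most $e^{-m/128}a$.*

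**Proof:** One edge of cost $n+a$ leads from the root to a node with $m$ leaves attached at no cost. Each leaf holds $n/m$ bidders and is priced at $1$ or $2$. Values are independent and uniform.

Let $\Sigma_u$ be the number of high values minus the number of low values at leaf $u$, and let $\Sigma=\sum_u\Sigma_u$. The better price at $u$ earns $n/m+\Sigma_u^+$, where $z^+=\max\{z,0\}$. By Fact 3, $\mathbf E\,\Sigma_u^+\ge\frac14\sqrt{n/m}$. Thus $\mathbf E\,\mathrm{OPT}_{\mathcal G}\ge(n+2a)-(n+a)=a$.

Fix the other bids, and let $x(1),x(2)$ be a bidder's service probabilities. By individual rationality and truthfulness, she pays at most $x(1)$ with value $1$ and at most $2x(2)-x(1)$ with value $2$. Expected revenue is therefore at most twice the expected number of high bidders served. Twice the number of high bidders is $n+\Sigma$, so by Fact 3 the expected profit is at most

$$\mathbf E(\Sigma-a)^+\le\int_a^\infty e^{-z^2/(2n)}\,dz\le\frac na\,e^{-a^2/(2n)}=\frac{64}m\,e^{-m/128}a .\qquad■$$

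## 6 Combinatorial Auctions

Monotonicity of the cost remains sufficient for multi-parameter bidders. Each bidder now receives a bundle $y_i$ from a finite set and has an arbitrary valuation $v_i(y_i)\in[0,h]$. A pricing function gives her nonnegative prices $g_i(y_i)$, and $g(y)=\sum_ig_i(y_i)$. The empty bundle has value and price zero. The cost $c(y)\in[0,\infty]$ vanishes on the empty allocation and does not increase when a bundle is replaced by $\emptyset$.

The *envy* of bidder $i$ is

$$e_i(g,y_i)=\max_z\,[v_i(z)-g_i(z)]-[v_i(y_i)-g_i(y_i)].$$

The pair $(g,y)$ is *envy-free* if all envies are zero.

**Theorem 8** *For $\epsilon\in(0,1/2)$ there is an individually rational mechanism, dominant-strategy truthful for every outcome of its coins, with expected profit at least*

$$\max_{g\in\mathcal G}\max_y\Big[(1-2\epsilon)g(y)-c(y)-\frac1\epsilon\sum_ie_i(g,y_i)\Big]-\frac{4h}{\epsilon^2}\ln|\mathcal G| .$$

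**Proof:** Let $\Phi_g$ be the inner maximum, attained at $y^g$. Let $\Phi_g^{-i}$ be the same maximum with $y_i=\emptyset$ and the envy of $i$ omitted. Then $|\Phi_g-\Phi_g^{-i}|\le h/\epsilon$. Indeed, giving $i$ nothing incurs envy at most $h$. Conversely, removing her does not raise the cost, and her own terms total at most $g_i(y_i)-e_i(g,y_i)\le h$.

For fixed $g$, the allocation $y^g$ maximizes

$$\sum_iv_i(y_i)-\alpha g(y)-\epsilon c(y),\qquad\text{where }\alpha=1-\epsilon(1-2\epsilon)\ge1-\epsilon .$$

Let $H_i(y)$ be this objective without the term $v_i(y_i)$. Charge $i$ the VCG payment $\max_{y:y_i=\emptyset}H_i(y)-H_i(y^g)$. This is truthful and individually rational. Comparing with $y^g$ after her bundle is removed shows that she pays at least $\alpha g_i(y_i^g)$.

Now draw independent standard Gumbel variables, set $\tau=4h/\epsilon^2$, and let $\hat g$ maximize $\Phi_g+\tau Z_g$. Call $i$ *eligible* if one of the numbers $\Phi_g^{-i}+\tau Z_g$ exceeds all the others by more than $2h/\epsilon$. Eligible bidders receive their bundles and payments from the VCG mechanism for $\hat g$, run on all bids. The others receive and pay nothing.

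A bidder cannot affect her own eligibility, and an eligible bidder cannot affect $\hat g$. So the mechanism is truthful.

The cost incurred is at most $c(y^{\hat g})$. Let $\pi_g=\Pr[\hat g=g]$. With probability at least $e^{-\epsilon}\pi_g$, the function $g$ wins by more than $4h/\epsilon$, and then everyone is eligible. By Fact 1, the expected profit is at least

$$\sum_g\pi_g\big[(1-\epsilon)^2g(y^g)-c(y^g)\big]\ge\sum_g\pi_g\Phi_g\ge\max_g\Phi_g-\tau\ln|\mathcal G| .\qquad■$$

**Corollary 4** *Suppose bundles are subsets of $m$ item types, with arbitrary supplies and monotone costs. There is a truthful mechanism whose expected profit is at least*

$$(1-2\epsilon)R-C-O\big(hm\,\epsilon^{-2}\ln(nm/\epsilon)\big)$$

*whenever some envy-free item pricing has revenue $R$ and cost $C$.*

**Proof:** Capping item prices at $2h$ does not change demand. Then round them down to multiples of $\epsilon h/(nm)$. On the same allocation, the lost revenue and the total envy are each at most $\epsilon h$. Apply Theorem 8 with $|\mathcal G|\le(1+2nm/\epsilon)^m$. ■

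## 7 Conclusions and Discussion

For single-parameter bidders, the only obstacle to matching a simple pricing class in a large market is the inability to exclude random customers. The exclusion loss decides when the problem is solvable and gives the limiting loss when it is not. POPF attains that limit for every cost function.

Three questions remain open. First, our converse takes the worst case over markets. In a single fixed market, the seller may be able to replace an excluded customer with another bidder served for free, and we have not characterized that case. Second, we do not know when the exact optimizer can be replaced by an approximation algorithm, as it can in [2]. Third, for multi-parameter bidders we have only a sufficient condition, and we do not know whether the factor $\epsilon^{-2}$ in Theorem 8 can be reduced to $\epsilon^{-1}$.

## A Probabilistic Facts

We use three standard facts. A standard Gumbel variable has distribution function $\exp(-e^{-z})$.

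**Fact 1** *Let $Z_1,\dots,Z_N$ be independent standard Gumbel variables and let $a_1,\dots,a_N$ be real. Put $\Psi=\tau\ln\sum_ge^{a_g/\tau}$ and $\pi_g=e^{(a_g-\Psi)/\tau}$. Then $a_g+\tau Z_g$ is the largest perturbed value with probability $\pi_g$. It exceeds all the others by more than $\Delta\ge0$ with probability at least $e^{-\Delta/\tau}\pi_g$. Also,*

$$\sum_g\pi_ga_g\ge\Psi-\tau\ln N\qquad\text{and}\qquad\mathbf E\max_gZ_g=\mathbf EZ_1+\ln N .$$

The first claim is the Gumbel-max identity, and the second follows by applying it with $a_g$ replaced by $a_g-\Delta$. The inequality says that the entropy of $\pi$ is at most $\ln N$. The equality holds because $\max_gZ_g$ is distributed as $Z_1+\ln N$.

**Fact 2** *For a $q$-random subset $T$ of a finite set, and any real functions $x_i$ and $F$ on subsets,*

$$q\,\mathbf E\sum_{i\notin T}x_i(T+i)=(1-q)\,\mathbf E\sum_{i\in T}x_i(T),$$

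$$(1-q)\frac{d}{dq}\mathbf EF(T)=\mathbf E\sum_{i\notin T}\big[F(T+i)-F(T)\big].$$

Both follow, one $i$ at a time, by conditioning on $T\setminus\{i\}$.

**Fact 3** *If $\Sigma$ is a sum of $\ell$ independent uniform signs, then $\Pr[\Sigma\ge z]\le e^{-z^2/(2\ell)}$ for $z\ge0$, and $\mathbf E|\Sigma|\ge\sqrt{\ell/3}$.*

The first bound is Hoeffding's inequality. The second follows from Hölder's inequality, since $\mathbf E\Sigma^2=\ell$ and $\mathbf E\Sigma^4\le3\ell^2$.
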